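# Sharp Sample Size Thresholds for the Deep Galerkin Method for Weak Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep Galerkin method for weak solutions (DGMW) solves an elliptic equation through a game between a trial network and a test network. Both lie in a ball of $H^1$, and integrals are replaced by averages over $N$ random points. This paper determines how large $N$ must be. For tanh networks of depth $D$ with $S$ nonzero weights bounded by $B$, put $G=B^DS^{\lfloor D/2\rfloor}$. Under a growth condition on $B$, and for $N\gg S\log(BS)$, there are two thresholds. The method converges in $L^2$ for all admissible data if and only if $N\gg SG$. For $N\ll SG$ the test network exploits the sample points, and every minimizer becomes asymptotically constant. Convergence of approximate minimizers in $H^1$ has the higher threshold $SG^2\log(BS)$. Consequently, the factor $\log d$ in the known sample size $\epsilon^{-Cd\log d}$ is a property of the method. Two scalar constraints on the networks remove both thresholds.

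## 1. Introduction

Neural solvers for partial differential equations are trained on the strong residual [10], on an energy [6], or on the weak residual. Weak adversarial networks [13] take the third route and let a second network search for the worst test function. Jiao, Lai, Wang, Yang and Yang [8] analyzed this scheme under the name DGMW. They draw both networks from a class of sparse networks intersected with a ball of $H^1(\Omega)$. For accuracy $\epsilon$ in dimension $d$, they prescribe depth $C\log(d+1)$, about $\epsilon^{-d}$ weights, and $\epsilon^{-Cd\log d}$ samples.

This is far more samples than weights. The excess enters their proof through the largest Lipschitz constant in the class, which is exponential in the depth. The data are noiseless and all networks have bounded energy, so one would expect a finer argument to remove it. We ask whether this is so: *how many sample points does it take to keep the test network from exploiting them, and what does the method compute with fewer?*

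### 1.1. Related works and our contributions

The statistical error bound of [8] tends to zero when $N\gg S^{14D-6}B^{14D+2}$. Best approximation and stabilization for weak adversarial networks are studied in [3]. We know of no earlier necessary condition on the sample size of DGMW.

It is known that a *trial* network can overfit a quadrature rule. See [11, 12] for the deep Ritz method and [5] for physics-informed networks with unbounded weights. Langer [9] proves non-uniqueness for variational losses over sufficiently rich classes, including weak formulations with a fixed finite-dimensional test space. These works do not locate a threshold. For generative adversarial networks, Arora et al. [1] observed that an overly rich discriminator separates a distribution from its own sample.

The closest constructions are due to Berner, Grohs and Voigtlaender [2] for ReLU and to Grohs and Trödler [7] for tanh. They build localized bumps by deep composition and hide them between the samples, which gives lower bounds for recovering an unknown network. We borrow the idea of such bumps, and Proposition 5.2 also hides them between the samples. Our main lower bound has a different mechanism. The solution is fixed, and the adversary places about $S$ bumps of maximal slope *on* the samples.

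Let $N_1=SG$ and $N_2=SG^2\log(BS)$. Under condition (H) below and for $N\gg S\log(BS)$, our contributions are the following.

- We identify the regimes of the method (Theorem 6.1). The upper and lower bounds match, logarithms included.

| Sample size | Behavior of approximate minimizers |
|---|---|
| $N\ll N_1$ | all become constant, whatever the data |
| $N\le KN_1$ | all have limiting slope at most $C_*K$ |
| $N_1\ll N\ll N_2$ | all converge in $W^{1,p}$ for $p<2$, and some do not converge in $H^1$ |
| $N\gg N_2$ | all converge in $H^1$ |

- For the classes of [8], $N_1$ exceeds $\epsilon^{-5dD}$. With $D\asymp\log d$, the exponent $d\log d$ therefore has the correct order (Corollary 6.3).
- If the quadrature is required to reproduce two norms of each network, then $N\gg S\log(BS)$ suffices for convergence in $H^1$ (Theorem 6.4).

### 1.2. Organization

Section 2 describes the method and decomposes its error. Section 3 contains the network constructions, and Section 4 bounds the statistical error. The lower bounds are proved in Section 5 and the main results in Section 6. Section 7 lists what remains open.

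We use the following notation. A network of depth $D$ is a composition of $D$ affine maps with $\tanh$ applied componentwise between them. The class $\mathcal N(D,S,B)$ consists of the scalar networks on $\mathbb R^d$ with at most $S$ nonzero weights and biases, each bounded by $B\ge1$ in absolute value. We fix $d\ge3$ and $D\ge5$ and put
$$n=\lfloor D/2\rfloor,\quad G=B^DS^n,\quad L=\log(BS),\quad N_1=SG,\quad N_2=SG^2L .$$
Limits are taken along a sequence of triples $(S,B,N)$ such that
$$S\to\infty,\qquad S^{n+2}=o(B^{\nu}),\qquad\text{where }\nu=(d-2)(D-4)-5. \tag{H}$$
For example, any power law $B=S^\eta$ with $\eta>0$ satisfies (H) when $d$ is large enough.

We write $x\ll y$ for $x/y\to0$. "With high probability" means with probability tending to one, and $o_P(1)$ denotes convergence to zero in probability. Positive constants $c,C$ depend only on $d,D,\Omega$ and the differential and boundary operators. Constants $C_f$ may also depend on the suprema of $|f|$ and $|g|$.

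## 2. Error Decomposition

Consider the Robin problem, which includes the Neumann problem,
$$-\sum_{i,j}\partial_j(a_{ij}\partial_iu)+b\cdot\nabla u+qu=f\ \text{ in }\Omega,\qquad \alpha u+\beta\sum_{i,j}a_{ij}\partial_iu\,\mathbf n_j=g\ \text{ on }\partial\Omega .$$
The following assumptions are in force throughout.

- **(A1)** $\Omega\subset[0,1]^d$ is a Lipschitz domain. The functions $a_{ij},b_i,q,f,g$ are bounded and Borel, $\beta\neq0$, and $\alpha/\beta\ge0$.
- **(A2)** For some $\lambda>0$, we have $a\xi\cdot\xi+s\,b\cdot\xi+qs^2\ge\lambda(|\xi|^2+s^2)$ in $\Omega$ for all $(s,\xi)\in\mathbb R^{1+d}$.
- **(A3)** The weak solution $u^*$, given by the Lax–Milgram theorem, satisfies $\|u^*\|_{H^1}<2$.

Assumption (A2) is the pointwise inequality behind the coercivity lemma of [8]. Assumption (A3) puts the solution inside the ball that defines the class
$$\mathcal P=\{v\in\mathcal N(D,S,B):\|v\|_{H^1(\Omega)}\le2\}.$$

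Let $\mu$ be the sum of Lebesgue measure on $\Omega$ and surface measure on $\partial\Omega$. Draw independent uniform points $X_1,\dots,X_N\in\Omega$ and $Y_1,\dots,Y_N\in\partial\Omega$, called *nodes*, and set
$$\mu_N=\frac{|\Omega|}N\sum_{k=1}^N\delta_{X_k}+\frac{|\partial\Omega|}N\sum_{k=1}^N\delta_{Y_k}.$$
To treat the interior and the boundary together, define
$$\begin{array}{llll}
Jv=(v,\nabla v),& M(s,\xi)=(qs+b\cdot\xi,\ a^\top\xi),& F=(f,0)&\text{in }\Omega,\\
Jv=(v,0),& M(s,\xi)=(\alpha s/\beta,\ 0),& F=(g/\beta,0)&\text{on }\partial\Omega .
\end{array}$$
The trace theorem gives $\int|Jv|^2d\mu\le C\|v\|_{H^1}^2$. We write $\|v\|_N^2=\int_\Omega|Jv|^2d\mu_N$ for the sampled version of $\|v\|_{H^1}^2$. The weak residual and its sampled version are
$$\mathcal L(u,v)=\int(MJu-F)\cdot Jv\,d\mu,\qquad \widehat{\mathcal L}(u,v)=\int(MJu-F)\cdot Jv\,d\mu_N .$$
(The sampled loss in [8] has $\alpha/2$ in place of $\alpha$. We use the coefficient of the weak formulation.)

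For a class $\mathcal Q$, put $\mathcal L_{\mathcal Q}(u)=\sup_{v\in\mathcal Q}\widehat{\mathcal L}(u,v)$. An *output* is a random element $\hat u\in\mathcal Q$, and its optimization error is
$$\mathcal E_{opt}=\mathcal L_{\mathcal Q}(\hat u)-\inf_{u\in\mathcal Q}\mathcal L_{\mathcal Q}(u).$$
DGMW is the case $\mathcal Q=\mathcal P$. We say that the method **converges** in a given norm if every sequence of outputs with $\mathcal E_{opt}=o_P(1)$ satisfies $\|\hat u-u^*\|=o_P(1)$.

**Proposition 2.1.** *Let $\mathcal Q=-\mathcal Q\subset\mathcal P$ and $\hat u,\bar u\in\mathcal Q$. Put*
$$\mathcal E_{app}=\|\bar u-u^*\|_{H^1},\qquad \mathcal E_{sta}=\sup_{v\in\mathcal Q}|\widehat{\mathcal L}(\bar u,v)-\mathcal L(\bar u,v)| .$$
*Then*
$$\mathcal L_{\mathcal Q}(\bar u)\le C\mathcal E_{app}+\mathcal E_{sta},\tag{2.1}$$
$$\|\hat u-\bar u\|_N^2\le C(\mathcal E_{app}+\mathcal E_{sta}+\mathcal E_{opt}).\tag{2.2}$$

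*Proof.* Since $\mathcal L(u^*,v)=0$, we have $|\mathcal L(\bar u,v)|\le C\mathcal E_{app}$ for $v\in\mathcal P$. This gives (2.1).

Let $e=\hat u-\bar u$. By (A1), (A2), linearity in the test function and the symmetry of $\mathcal Q$,
$$\lambda\|e\|_N^2\le\widehat{\mathcal L}(\hat u,e)-\widehat{\mathcal L}(\bar u,e)\le2\mathcal L_{\mathcal Q}(\hat u)+2\mathcal L_{\mathcal Q}(\bar u)\le4\mathcal L_{\mathcal Q}(\bar u)+2\mathcal E_{opt}.$$
Now apply (2.1). ∎

**Remark 2.2.** We do not rely on the decomposition in [8, Section 2]. Its proof inserts the error, normalized in $H^1$, into a supremum over the unit ball of $H^2$, to which that function need not belong.

## 3. Approximation Error and Spike Networks

For the approximation error we need only density.

**Lemma 3.1.** *For each $\delta>0$ there is a network $\bar u$ of depth $D$ with $\|\bar u-u^*\|_{H^1}\le\delta$ that belongs to $\mathcal P\cap\mathcal N(D,S/2,B)$ for all large $S$ and $B$.*

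*Proof.* On a bounded Lipschitz domain, tanh networks with any fixed number of hidden layers, at least two, approximate every function of $C^\infty(\overline\Omega)$ in the $C^1$ norm [5, Proposition 2.3]. Combine this with the density of $C^\infty(\overline\Omega)$ in $H^1(\Omega)$ and (A3). ∎

The number $G$ bounds the slope of every network in the class.

**Lemma 3.2.** *If $v\in\mathcal N(D,S,B)$, then $|v|\le BS$ and $|\partial_iv|\le G$.*

*Proof.* The first bound follows from $|\tanh|\le1$. By the chain rule, $\partial_iv$ is a sum over paths from input $i$ to the output, and each path contributes at most $B^D$ in absolute value. The edges of a path in layers $2,4,\dots,2n$ determine all its hidden neurons. Hence at most $S^n$ paths contribute. ∎

We next show that a slope of order $G$ can be attained at about $S$ prescribed points of a thin slab, with almost no energy. The building block is a chain of neurons.

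**Lemma 3.3.** *Let $\Gamma_1,\dots,\Gamma_p\ge\Gamma\ge1$ have product $\Pi$. Define $Z_1(s)=\Gamma_1s$ and $Z_{i+1}=\Gamma_{i+1}\tanh Z_i$. Then $Z_p$ is odd, $0<Z_p'\le\Pi$, and*
$$|Z_p(s)|\ge2^{1-p}\min(\Pi|s|,\Gamma).$$
*If $\Pi|s|\le1/8$, then $Z_p'(s)\ge2^{1-p}\Pi$.*

*Proof.* The lower bound on $|Z_p|$ follows by induction from $\tanh z\ge\frac12\min(z,1)$ for $z\ge0$. The derivative is $Z_p'=\Pi\prod_{i<p}\operatorname{sech}^2Z_i$. When $\Pi|s|\le1/8$, all $|Z_i(s)|$ are at most $1/8$, so each factor $\operatorname{sech}^2Z_i(s)$ is at least $1/2$. ∎

Put
$$m=\Big\lfloor\frac S{6dD}\Big\rfloor,\qquad h=B^{1-D}m^{1-n},\qquad r=C_1B^{4-D},$$
where $C_1=C_1(d,D)$ is fixed in the next proof. Condition (H) gives $B\to\infty$, $S\le B^C$, and
$$Gh\asymp BS,\qquad SG^2hr^{d-1}\asymp S^{n+2}B^{-\nu}\to0.\tag{3.1}$$
In particular, $e^{-cB}$ and $e^{-cL^2}$ are eventually smaller than any fixed power of $1/G$.

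Given a coordinate $j$, we write $x'\in\mathbb R^{d-1}$ for the remaining coordinates and $\nabla'$ for the gradient in them. Distances in $\mathbb R^{d-1}$ are taken in the maximum norm.

**Theorem 3.4.** *Assume (H) and let $S$ be large. Let $j\in\{1,\dots,d\}$, $t\in[0,1]$ and $\varrho\in[r,1]$, and let $\mathcal Y\subset[0,1]^{d-1}$ have between $1$ and $m$ points. There is a network $w$, with $\theta w\in\mathcal N(D,S/2,B)$ for all $|\theta|\le1$, that has the following properties.*

*(a) $|w|\le CBS\,\omega$, $|\partial_jw|\le CG\omega$ and $|\nabla'w|\le CB^{-2}G\omega$, where*
$$\omega(x)=e^{-c_0|x_j-t|/h}\,\mathbf 1\{\operatorname{dist}(x',\mathcal Y)\le2\varrho\}+e^{-c_0B},\qquad c_0=c_0(d,D)>0 .$$

*(b) $\partial_jw(x)\ge cG$ whenever $|x_j-t|\le h/8$ and $\operatorname{dist}(x',\mathcal Y)\le\varrho$.*

*Proof.* One amplifier in the variable $x_j$ serves all the points. A gate in $x'$ switches it off away from $\mathcal Y$.

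*Step 1: the amplifier.* For $1\le i\le D-1$, let $\Gamma_i=Bm$ if $i\ge2$ and $i\equiv D\pmod2$, and let $\Gamma_i=B$ otherwise. The product of these gains is $1/h$. Put $z=Z_{D-1}(x_j-t)$. A gain $\Gamma_i=Bm$ is realized by $m$ identical neurons in layer $i-1$, each with outgoing weight $B$. Such layers are never adjacent, and layer $D-2$ has a single neuron. Thus each of the layers $1,\dots,D-2$ uses at most $2m$ weights. By Lemma 3.3,
$$0<\partial_jz\le1/h,\qquad e^{-2|z|}\le e^{-c|x_j-t|/h}+e^{-cB}.\tag{3.2}$$
For $|x_j-t|\le h/8$ we also have $|z|\le1/8$ and $\partial_jz\ge c/h$.

*Step 2: the gate.* Let $B'=B/(4d)$, and let $T$ be the $(D-4)$-fold iterate of $s\mapsto\tanh(B's)$. By Lemma 3.3 we can fix $C_1$ so that $T(r)\ge1-1/(4d)$ for all large $B$. For $y\in\mathcal Y$ put
$$e_y(x')=\sum_{i\ne j}\big[2-T(x_i-y_i+2\varrho)+T(x_i-y_i-2\varrho)\big].$$
Each bracket lies in $[0,2]$. It is at most $1/(2d)$ if $|x_i-y_i|\le\varrho$, and at least $1$ if $|x_i-y_i|\ge2\varrho$. Define
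$$\pi_y=\tanh\big(B'(\tfrac34-e_y)\big),\qquad \chi=\tanh\Big(\sum_{y\in\mathcal Y}(\pi_y+\tanh B)\Big).$$
The functions $\pi_y$ and the constants $\tanh B$ are neurons of layer $D-3$, and $\chi$ is a neuron of layer $D-2$. Each $y$ costs at most $2dD$ weights, all bounded by $B$.

Since $B'|\frac34-e_y|\le B$, every summand in $\chi$ is nonnegative. Therefore
$$0\le\chi\le1,\qquad|\nabla'\chi|\le CmB^{D-3}.\tag{3.3}$$
If $\operatorname{dist}(x',\mathcal Y)\le\varrho$, some $\pi_y$ is nonnegative, so $\chi\ge\tanh(\tanh1)>1/2$. If $\operatorname{dist}(x',\mathcal Y)>2\varrho$, the argument of every $\pi_y$ is at most $-B'/4$, so
$$\chi\le2me^{-B'/2},\qquad|\nabla'\chi|\le CmB^{D-3}e^{-B'/2}.\tag{3.4}$$

*Step 3: the output.* Set
$$w=Bm\,\Phi(z,\chi),\qquad\Phi(z,\chi)=\tanh z-\tanh(z+\chi)=-\int_0^\chi\operatorname{sech}^2(z+s)\,ds .$$
This takes $m$ copies of each of two neurons in layer $D-1$, and $5m$ further weights. The total is at most $(2D+1+2dD)m\le S/2$. Scaling the output weights gives $\theta w$.

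For $0\le\chi\le1$ we have $|\Phi|+|\partial_z\Phi|\le C\chi e^{-2|z|}$ and $|\partial_\chi\Phi|\le Ce^{-2|z|}$. Moreover $Bm/h\asymp G$, and $Bm\cdot mB^{D-3}\le B^{-2}G$ because $n\ge2$. Hence (3.2)–(3.4) and $m\le B^C$ give (a).

On the set in (b) we have $|z|\le1/8$ and $z+\chi\ge3/8$. Thus $\partial_z\Phi\ge\operatorname{sech}^2\frac18-\operatorname{sech}^2\frac38>0$ there, and (b) follows from $\partial_jz\ge c/h$. ∎

## 4. Statistical Error

We combine a covering estimate with Bennett's inequality. For a class $\mathcal F$ of functions on $\overline\Omega$, write
$$\Delta(\mathcal F)=\mathbb E\sup_{\phi\in\mathcal F}\Big|\int\phi\,d(\mu_N-\mu)\Big| .$$
Nets are understood to be subsets of the class they cover.

**Lemma 4.1.** *In the norm $\sup|Jv|$, the class $\mathcal P$ has a $G^{-2}$-net with at most $e^{CSL}$ elements.*

*Proof.* This is the parameter covering argument of [8, Section 4], with the sparsity patterns counted. A neuron whose incoming weights and bias all vanish can be deleted. So every element of $\mathcal P$ is realized in the fully connected architecture of width $S$, in which there are at most $(CS^2)^S$ choices of support.

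The function $\tanh$ and its first two derivatives are bounded. By the chain rule, the derivative of $Jv(x)$ with respect to any one weight is therefore at most $(CBS)^C$ for $x\in\overline\Omega$. On each support, a grid of mesh $G^{-2}(CBS)^{-C}$ in $[-B,B]^S$ gives a cover of radius $G^{-2}/2$. Choose one element of $\mathcal P$ from each ball that meets $\mathcal P$, and use $L\le\log G\le DL$. ∎

**Lemma 4.2.** *Suppose $|\phi|\le H$ and $\int\phi^2d\mu\le\sigma^2$ for all $\phi\in\mathcal F$. Suppose also that $\mathcal F$ has a $\delta$-net in the supremum norm with at most $e^V$ elements, where $V\ge1$. Then for every $t>0$,*
$$\Delta(\mathcal F)\le C\Big(\delta+\frac{HV}{Nt}+\frac{\sigma^2}H(e^t-1)\Big).$$

*Proof.* This is the standard maximal form of Bennett's inequality (cf. [4, Chapter 2]). We treat the interior nodes, and the boundary nodes are handled identically. Let $W_k=\pm\phi(X_k)$ and $s=t/H$. Since $(e^x-1-x)/x^2$ is increasing,
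$$\log\mathbb Ee^{s(W_1-\mathbb EW_1)}\le\mathbb E(e^{sW_1}-1-sW_1)\le\frac{C\sigma^2}{H^2}(e^t-1-t)\le\frac{C\sigma^2}{H^2}\,t(e^t-1).$$
Take the maximum over the net and the two signs. Jensen's inequality gives
$$s\,\mathbb E\max\sum_{k=1}^N(W_k-\mathbb EW_k)\le V+\log2+\frac{CN\sigma^2}{H^2}\,t(e^t-1).$$
Divide by $sN$. Passing from the net to $\mathcal F$ costs $C\delta$. ∎

**Theorem 4.3.** *Let $\psi:\overline\Omega\to\mathbb R^{1+d}$ and $\psi_0:\overline\Omega\to\mathbb R$ be fixed Borel functions bounded by $1$, and let $u,v$ range over $\mathcal P$. Then*
$$\Delta\{\psi\cdot Jv\}+\Delta\{\psi_0|J(u-v)|\}\le C\big(N_1/N+G^{-1/2}\big),\tag{4.1}$$
$$\Delta\{\psi_0v\}\le C\big(BS^2/N+(BS)^{-1/2}\big),\tag{4.2}$$
$$\Delta\{\psi_0|J(u-v)|^2\}\le C\big(\sqrt{N_2/N}+N_2/N+G^{-1}\big).\tag{4.3}$$
*If $N\gg SL$ and $\Theta(x,\xi)$ is a fixed bounded Borel function, uniformly Lipschitz in $\xi$, then*
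$$\Delta\{\Theta(\cdot,Jv)\}\to0.\tag{4.4}$$

*Proof.* By Lemmas 3.2 and 4.1, each class satisfies the net condition of Lemma 4.2 with $\delta=O(1/G)$ and $V=CSL$. Use $\int|Jv|^2d\mu\le C$ and the following choices.

| Bound | $H$ | $\sigma^2$ | $t$ |
|---|---|---|---|
| (4.1) | $CG$ | $C$ | $\frac12\log G$ |
| (4.2) | $BS$ | $C$ | $\frac12L$ |
| (4.3) | $CG^2$ | $CG^2$ | $\min(1,\sqrt{N_2/N})$ |
| (4.4) | a constant | a constant | $\sqrt{SL/N}$ |

∎

In (4.1) the large value of $t$ cancels the logarithm in the entropy. This is why $N_1$ has no logarithmic factor.

## 5. Overfitting by the Two Networks

We begin with the test network. Below the first threshold it penalizes slope so heavily that steep trial functions lose to the zero function.

**Proposition 5.1.** *There is a constant $C_*$, independent of $f$ and $g$, with the following property. Assume (H), $N\gg SL$ and $\limsup N/N_1\le K<\infty$. If $\hat u\in\mathcal P$ satisfies $\mathcal L_{\mathcal P}(\hat u)\le\mathcal L_{\mathcal P}(0)+1$ with high probability, then*
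$$\int_\Omega(|\nabla\hat u|-C_*K)_+\,dx=o_P(1).$$

*Proof. Step 1: the loss of the zero function.* Apply (2.1) with $\bar u=0$. Then $\mathcal E_{app}\le2$. Since $F\cdot Jv$ contains no derivative of $v$, (4.2) gives
$$\mathbb E\,\mathcal E_{sta}\le C_f\big(BS^2/N+(BS)^{-1/2}\big).$$
As $BS^2\le G/B^4$, Markov's inequality shows that with high probability
$$\mathcal L_{\mathcal P}(\hat u)\le C+\frac G{BN}.\tag{5.1}$$
Here $C$ does not depend on $f$ or $g$.

*Step 2: most nodes are isolated.* Call $X_k$ isolated if, for every $j$, the box
$$\{x:\ |x_j-X_{k,j}|\le2L^2h,\ \ |x'-X_k'|_\infty\le2r\}$$
lies in $\Omega$ and contains no other node. The diameters of these boxes tend to zero, so for a given $k$ they lie in $\Omega$ with high probability. The probability that one of them contains another interior node is at most
$$CNL^2hr^{d-1}=O(L^2/G)\cdot SG^2hr^{d-1}\to0,$$
by $N=O(SG)$ and (3.1). Hence the fraction of interior nodes that are not isolated is $o_P(1)$.

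*Step 3: the test function.* Fix $\tau,\eta>0$, and suppose that $|\nabla\hat u|>\tau$ at $\eta N$ or more isolated nodes. The rest of this step is deterministic.

The flux $U=a^\top\nabla\hat u$ satisfies $|U|\ge\lambda|\nabla\hat u|$ by (A2). At each of these nodes there are a coordinate $j$ and a sign $\varsigma$ with $\varsigma U_j\ge|U|/\sqrt d$. Divide $[0,1]$ into at most $5/h$ intervals of length at most $h/4$. By the pigeonhole principle we can select
$$k_0=\min\Big(m,\Big\lceil\frac{\eta Nh}{10d}\Big\rceil\Big)\ge1$$
of the nodes with the same $j$, the same $\varsigma$, and $j$-th coordinates in the same interval.

Apply Theorem 3.4 with $\varrho=r$, with $t$ the midpoint of this interval, and with $\mathcal Y$ the set of projections $X_k'$ of the selected nodes. By (a) and (3.1),
$$\|w\|_{H^1}^2\le CG^2\big(mhr^{d-1}+e^{-2c_0B}\big)\to0 .$$
So $\varsigma w\in\mathcal P$ for large $S$.

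At a selected node, Theorem 3.4 and Lemma 3.2 bound the integrand of $\widehat{\mathcal L}(\hat u,\varsigma w)$ from below by
$$cG|U|-CB^{-2}G|U|-CBS|\nabla\hat u|-C_f(BS)^2 .$$
Since $G\ge B^5S^2$, this is at least $c\tau G$ for large $S$.

Every other node, interior or boundary, lies outside the boxes of the selected nodes. It therefore satisfies $\operatorname{dist}(x',\mathcal Y)>2r$ or $|x_j-t|\ge L^2h$. In both cases $\omega\le e^{-c_0L^2}+e^{-c_0B}\le G^{-3}$, so the integrand there is at most $C_f/G$ in absolute value. Summing over all nodes,
$$\mathcal L_{\mathcal P}(\hat u)\ge c\tau\,\frac{k_0G}N-1 .\tag{5.2}$$

Since $k_0\ge1$ and $B\to\infty$, (5.1) and (5.2) imply $\tau k_0G/N\le C$ for large $S$. By the choice of $k_0$ and $Gh\asymp BS$, this yields
$$\tau\min\big(N_1/N,\ \eta BS\big)\le C_*,$$
with $C_*$ independent of $\tau,\eta,f,g$. If $\tau>C_*K$, this inequality fails for large $S$.

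*Step 4: from the nodes to the domain.* Let $\tau>C_*K$. Since $\eta$ was arbitrary, Steps 1–3 show that the fraction of interior nodes with $|\nabla\hat u|>\tau$ is $o_P(1)$. By (4.4),
$$\int_\Omega\min\big(1,(|\nabla\hat u|-\tau)_+\big)\,dx=o_P(1).$$
As $\tau>C_*K$ is arbitrary, the set where $|\nabla\hat u|>C_*K+\delta$ has measure $o_P(1)$ for every $\delta>0$. The bound $\|\nabla\hat u\|_{L^2}\le2$ and the Cauchy–Schwarz inequality finish the proof. ∎

Below the second threshold, the trial network can carry energy that no test network detects.

**Proposition 5.2.** *Assume (H) and $N\ll N_2$. There is a random network $w$, with $\theta w\in\mathcal N(D,S/2,B)$ for $|\theta|\le1$, such that $\|w\|_{H^1}\ge2$ with high probability and*
$$\sup_{v\in\mathcal P}\Big|\int MJw\cdot Jv\,d\mu_N\Big|=o_P(1).$$

*Proof.* Put $\kappa=N_2/N\to\infty$ and $A=c_0^{-1}\log\kappa$. Then $A\le CL$, so $Ah\to0$. Define $\varrho$ by
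$$mh\varrho^{d-1}G^2=C_2,$$
where $C_2$ is a large constant. By (3.1), $\varrho\to0$ and eventually $\varrho\ge r$.

*Step 1: empty boxes.* Fix an open cube $(t-\ell,t+\ell)\times Q'\subset\Omega$, and let $\Sigma$ be the slab $\{|x_1-t|\le Ah\}$. The cube $Q'$ contains at least $c\varrho^{1-d}\ge cmG$ disjoint closed cubes of side $4\varrho$. Their products with $[t-Ah,t+Ah]$ are disjoint boxes in $\Omega\cap\Sigma$. Each has the same probability $p\to0$ of containing $X_1$, and
$$Np\le\frac{CNA}{SG^2}=\frac{CAL}\kappa=o(L).$$
Thus a given box contains no node with probability $(1-p)^N\ge e^{-2Np}=(BS)^{-o(1)}$, and the expected number of empty boxes is $\gg m$.

Because $(1-2p)^N\le(1-p)^{2N}$, the variance of this number is at most its mean. By Chebyshev's inequality, at least $m$ boxes are empty with high probability. On this event, let $\mathcal Y\subset Q'$ consist of the transverse centers of the first $m$ empty boxes, and take $w$ from Theorem 3.4 with $j=1$. Off this event, set $w=0$. On the event, part (b) gives $\|w\|_{H^1}^2\ge cG^2mh\varrho^{d-1}\ge4$ if $C_2$ is large enough.

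*Step 2: the size of $w$ at the nodes.* The interior nodes in $\Sigma$ avoid the selected boxes, so $\omega=e^{-c_0B}$ at these nodes. A boundary node has $x'\notin Q'$ or $|x_1-t|\ge\ell\ge Bh$, so $\omega\le2e^{-c_0B}$ there.

Condition on the indices and positions of the interior nodes in $\Sigma$. This determines $w$. The remaining interior nodes are uniform on $\Omega\setminus\Sigma$, with density at most $2/|\Omega|$. By part (a),
$$\mathbb E\int|Jw|^2d\mu_N\le CG^2\big(m\varrho^{d-1}he^{-2c_0A}+e^{-2c_0B}\big)\le C\kappa^{-2}.$$
The last step uses $\kappa\le N_2\le B^C$.

On the other hand, (4.3) gives $\mathbb E\sup_{v\in\mathcal P}\int|Jv|^2d\mu_N\le C\kappa$. By the Cauchy–Schwarz inequality, the supremum in the statement has expectation at most $C\kappa^{-1/2}$. ∎

## 6. Sample Size Thresholds for the Galerkin Method

The preceding estimates combine into the main result.

**Theorem 6.1.** *Assume (A1)–(A3), (H) and $N\gg S\log(BS)$. Recall that*
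$$N_1=B^DS^{\lfloor D/2\rfloor+1},\qquad N_2=B^{2D}S^{2\lfloor D/2\rfloor+1}\log(BS).$$

1. *If $\limsup N/N_1\le K<\infty$, then all outputs of DGMW with $\mathcal E_{opt}\le1$ with high probability satisfy $\|(|\nabla\hat u|-C_*K)_+\|_{L^1}=o_P(1)$. In particular, if $N\ll N_1$, then*
$$\|\nabla\hat u\|_{L^1}+\min_{s\in\mathbb R}\|\hat u-s\|_{L^2}=o_P(1).$$
2. *If $N\gg N_1$, then DGMW converges in $L^2$ and in $W^{1,p}$ for every $1\le p<2$.*
3. *If $N_1\ll N\ll N_2$, then DGMW does not converge in $H^1$. For each $0<\delta<2-\|u^*\|_{H^1}$ there are outputs with $0\le\mathcal E_{opt}\le\mathcal L_{\mathcal P}(\hat u)=o_P(1)$ and $\|\hat u-u^*\|_{H^1}=\delta+o_P(1)$.*
4. *If $N\gg N_2$, then DGMW converges in $H^1$.*

*Proof.* (1) Since $0\in\mathcal P$, the first claim follows from Proposition 5.1. When $K=0$, the Poincaré inequality shows that $\hat u$ minus its mean is $o_P(1)$ in $L^1$. This difference is bounded in $L^{2d/(d-2)}$, so it is also $o_P(1)$ in $L^2$.

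(2) Fix $\delta\in(0,1)$, take $\bar u$ from Lemma 3.1, and put $e=\hat u-\bar u$. Apply (4.1) to a multiple of $MJ\bar u-F$. This gives
$$\mathbb E\,\mathcal E_{sta}\le C_f\big(1+\sup|J\bar u|\big)\big(N_1/N+G^{-1/2}\big)\to0.\tag{6.1}$$
Hence $\|e\|_N^2\le C\delta+o_P(1)$ by (2.2). Using (4.1) again,
$$\int_\Omega|Je|\,dx\le|\Omega|^{1/2}\|e\|_N+o_P(1)\le C\sqrt\delta+o_P(1).$$
As $\delta$ is arbitrary, the method converges in $W^{1,1}$. Interpolation with the $H^1$ bound gives convergence in $W^{1,p}$ for $p<2$, and the Sobolev embedding gives convergence in $L^2$.

(3) By Lemma 3.1 we can choose deterministic networks $\bar u_S\in\mathcal P\cap\mathcal N(D,S/2,B)$ that tend to $u^*$ in $H^1$ so slowly that the bound in (6.1) still tends to zero. Then $\mathcal L_{\mathcal P}(\bar u_S)=o_P(1)$ by (2.1).

Take $w$ from Proposition 5.2. Set $\hat u=\bar u_S+\delta w/\|w\|_{H^1}$ if $\|w\|_{H^1}\ge2$, and $\hat u=\bar u_S$ otherwise. Running the two networks in parallel shows that $\hat u\in\mathcal P$ for large $S$. Proposition 5.2 gives $\mathcal L_{\mathcal P}(\hat u)\le\mathcal L_{\mathcal P}(\bar u_S)+o_P(1)$. Finally, $\mathcal L_{\mathcal P}\ge0$ because $0\in\mathcal P$, so $\mathcal E_{opt}\le\mathcal L_{\mathcal P}(\hat u)$.

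(4) With $e$ as in (2), the bound (4.3) gives $\|e\|_{H^1}^2\le\|e\|_N^2+o_P(1)\le C\delta+o_P(1)$. Again $\delta$ is arbitrary. ∎

The slope bound in part (1) also settles the critical case $N\asymp N_1$.

**Corollary 6.2.** *Fix the domain and the operators, and assume (H) and $N\gg SL$. Then DGMW converges in $L^2$ for all bounded data satisfying (A3) if and only if $N\gg N_1$. Otherwise even exact minimizers fail to converge, for $g=0$ and some $f\in C_c^\infty(\Omega)$.*

*Proof.* Sufficiency is Theorem 6.1(2). If $N\gg N_1$ fails, pass to a subsequence with $N\le KN_1$, and put
$$I(u)=\int_\Omega(|\nabla u|-C_*K)_+\,dx .$$
The functionals $v\mapsto\int_\Omega fv$ with $f\in C_c^\infty(\Omega)$ separate the points of $H^1(\Omega)$, so they are dense in its dual. By the Lax–Milgram theorem, the corresponding solutions are dense in $H^1(\Omega)$. The set $\{u:\|u\|_{H^1}<2,\ I(u)>0\}$ is open and nonempty, so it contains such a solution $u^*$.

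Exact minimizers satisfy $I(\hat u)=o_P(1)$ by Theorem 6.1(1). If they converged to $u^*$ in $L^2$ in probability, some sequence of their realizations would satisfy $u_i\to u^*$ in $L^2$ and $I(u_i)\to0$. This sequence is bounded in $H^1$, so it converges weakly there. The convex continuous functional $I$ is weakly lower semicontinuous. Hence $I(u^*)=0$, a contradiction. ∎

We now specialize to the classes of [8, Theorem 5.1]. For a small parameter $\mu_0\in(0,1)$ and $\epsilon\to0$, they have
$$S\asymp\epsilon^{-s},\qquad s=\frac d{1-\mu_0},\qquad B\asymp\epsilon^{-(9d+8)/(2-2\mu_0)} .$$
Thus $G\asymp\epsilon^{-\gamma}$ with $\gamma=\big((9d+8)D+2dn\big)/(2-2\mu_0)$.

**Corollary 6.3.** *Let $d\ge3$ and $D\ge11$, or $d\ge8$ and $D\ge5$. Use the classes above with $N\asymp\epsilon^{-\zeta}$.*

- *If $s<\zeta<s+\gamma$, all minimizers become constant in the sense of Theorem 6.1(1).*
- *If $\zeta>s+\gamma$, DGMW converges in $L^2$. In this range it converges in $H^1$ if and only if $\zeta>s+2\gamma$.*

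*Moreover, $s+\gamma>5dD$.*

*Proof.* In both ranges of $(d,D)$ we have $9\nu\ge D+4\ge2(n+2)$. Since $B\gg S^{9/2}$, condition (H) holds. Apply Theorem 6.1 with $N_1\asymp\epsilon^{-s-\gamma}$ and $N_2\asymp\epsilon^{-s-2\gamma}\log(1/\epsilon)$. The last claim follows from $2(n+1)>D$. ∎

For depth $D\asymp\log d$, both critical exponents are of order $d\log d$.

The first threshold arises from networks whose sampled energy is much larger than their true energy. The second arises from networks whose sampled energy is much smaller. This suggests excluding both kinds, by using
$$\widehat{\mathcal P}=\Big\{v\in\mathcal P:\ \Big|\int_E|Jv|^2\,d(\mu_N-\mu)\Big|\le N^{-1/4}\ \text{ for }E=\Omega\text{ and }E=\partial\Omega\Big\}.$$
Like the definition of $\mathcal P$, this refers to exact norms of the network. It requires no further values of the coefficients or the data.

**Theorem 6.4.** *Assume (A1)–(A3), $S,B\to\infty$ and $N\gg S\log(BS)$. Then the method with $\mathcal Q=\widehat{\mathcal P}$ converges in $H^1$.*

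*Proof.* The results of Sections 2 and 4 do not use the growth condition in (H). Let $\Pi_R$ be the projection of $\mathbb R^{1+d}$ onto the ball of radius $R$. It is bounded and $1$-Lipschitz, and $|\xi-\Pi_R\xi|\le|\xi|^2/R$. Every $v\in\widehat{\mathcal P}$ satisfies $\int|Jv|^2d(\mu+\mu_N)\le C$. For a fixed bounded Borel field $\psi$, apply (4.4) to $\Theta(x,\xi)=\psi(x)\cdot\Pi_R\xi$. This gives
$$\sup_{v\in\widehat{\mathcal P}}\Big|\int\psi\cdot Jv\,d(\mu_N-\mu)\Big|\le\frac{C\sup|\psi|}R+o_P(1).\tag{6.2}$$
Since $R$ is arbitrary, the left side is $o_P(1)$.

Fix $\delta\in(0,1)$, take $\bar u$ from Lemma 3.1, and put $e=\hat u-\bar u$. By Chebyshev's inequality, $\bar u\in\widehat{\mathcal P}$ with high probability. Taking $\psi=MJ\bar u-F$ in (6.2) shows that $\mathcal E_{sta}=o_P(1)$. Hence $\|e\|_N^2\le C\delta+o_P(1)$ by (2.2).

Taking $\psi=\mathbf 1_\Omega J\bar u$ in (6.2), we get with high probability
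$$\|e\|_{H^1}^2-\|e\|_N^2=\int_\Omega\big(|J\hat u|^2+|J\bar u|^2-2J\bar u\cdot J\hat u\big)\,d(\mu-\mu_N)\le2N^{-1/4}+o_P(1).$$
Therefore $\|\hat u-u^*\|_{H^1}^2\le C\delta+o_P(1)$ for every $\delta\in(0,1)$. ∎

## 7. Conclusions and Extensions

The sample size that DGMW needs for $L^2$ convergence is the number of weights times the largest slope the networks can produce. This is exponential in the depth, despite the energy bound. With far fewer samples, exact optimization returns an almost constant function. Convergence of all approximate minimizers in $H^1$ costs a second factor of the slope and a logarithm. Both costs disappear once the quadrature is required to reproduce the norms of the networks.

Several questions remain open. Theorem 6.1(3) concerns approximate minimizers, and we do not know whether exact minimizers converge in $H^1$ between the two thresholds. The case $N\asymp N_2$ is not decided. The lower bounds use (H), which excludes uniformly bounded weights, very shallow networks and $d\le2$. Finally, we have kept the boundary parameter $\beta$ fixed and optimized over a single sample. The Dirichlet limit $\beta\to0$ and training with fresh nodes at every step are not covered.
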